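# A harmonic eigenvalue potential splits the non-Hermitian class AII† into a continuum of level statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bulk level-spacing statistics of non-Hermitian random matrices are expected to fall into three universality classes, A, AI† and AII†, selected by transposition symmetry. We show that the statistics of class AII†, unlike those of Wigner-Dyson and Ginibre, depend on a potential acting on the eigenvalues. We multiply the Gaussian weight of complex self-dual matrices by $\exp[-(t-1)\sum_i|z_i|^2]$, where the $z_i$ are the distinct eigenvalues. This correlates the matrix elements but preserves the symmetry, the Kramers degeneracy and the circular law. For $0<t,t'\le2$, the unfolded spacing distributions at $t$ and $t'$ stay a distance at least $c|t-t'|^4$ apart for all large matrix sizes. For every fixed $t>2$, the spacing distribution converges to that of the Ginibre ensemble, although the transposition symmetry is exact. The threshold $t=2$ is sharp.

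## I. Introduction

Universality in random matrix theory has two standard meanings. Local statistics should not depend on the law of independent matrix elements, and they should not depend on a smooth potential that confines the eigenvalues. Dyson's three Hermitian classes [1] are universal in both senses; for the second, see Ref. [2]. The bulk statistics of Ginibre's unitary ensemble (GinUE) [3] are also independent of a regular potential [4].

Hamazaki, Kawabata, Kura and Ueda [5] found two further non-Hermitian spacing distributions, in the classes AI† and AII† with transposition symmetry. They observed numerically that Gaussian and Bernoulli elements give the same results, and they conjectured that only three distributions occur among the 38 symmetry classes. Their small matrices show cubic level repulsion [6] in all three classes, with a logarithmic correction in AI†.

Later work distinguished the three classes through characteristic polynomials [7] and fitted the AII† spacings by a Coulomb gas with $\beta\simeq2.6$ [8]. Xiao, Chen and Ryu [9] expressed the Gaussian joint eigenvalue densities through the Calogero model and deduced the repulsion law at each fixed size. Kawabata [10] used these densities to compute spacing ratios at finite size. Other studies deform the ensemble by breaking the symmetry [11], or reduce non-normality in the absence of symmetry [12]. To our knowledge, the dependence of the two new spacing distributions on a potential has not been determined.

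We here show that class AII† is not universal in this second sense. It suffices to add a harmonic potential of strength $t-1$, which only rescales the spectrum in the Gaussian Hermitian ensembles and in the GinUE. Table I summarizes the outcome. An arbitrarily weak fixed potential changes the spacing distribution by an amount that survives the large-size limit. A sufficiently strong one turns it into the GinUE distribution. Our ensembles have correlated elements, so they do not contradict universality for independent elements. They show that the threefold classification cannot be extended to eigenvalue potentials.

**Table I.** Class AII† in a harmonic potential. Every subsequential large-size limit of the cumulative spacing distribution, unfolded to density $1/\pi$, has the form $b_4s^4+b_6s^6+O(s^8)$ with $b_4>0$.

| Potential | Density before unfolding | $b_6/b_4$ | GinUE spacings? |
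|---|---|---|---|
| $0<t<1$ | $t/(2\pi)$ | $2(1-t)/(3t)>0$ | No |
| $t=1$ (Gaussian) | $1/(2\pi)$ | $0$ | No |
| $1<t<2$ | $t/(2\pi)$ | $2(1-t)/(3t)<0$ | No |
| $t=2$ | $1/\pi$ | $-1/3$ | Not decided |
| $t>2$ | $(t-1)/\pi$ | $-1/3$ | **Yes** |

Section II defines the ensemble and its unfolding. Section III states the two main theorems. Section IV analyzes two close eigenvalues and proves the first theorem, and Sec. V proves the second. Section VI lists open problems. Four technical arguments are given in the appendices.

## II. Self-dual matrices in a harmonic potential

### A. The ensemble

Class AII† consists of the complex $2N\times2N$ matrices with $H=\Sigma^yH^{\mathsf T}\Sigma^y$, where $\Sigma^y=\sigma^y\otimes\mathbb I_N$. Their eigenvalues form $N$ Kramers doublets. We list the doublets in uniformly random order as $z=(z_1,\dots,z_N)$. For $t>0$ we consider

$$
P_t(H)\,dH\propto\exp\Big[-\tfrac12\mathrm{Tr}\,H^\dagger H-(t-1)\sum_{i=1}^N|z_i|^2\Big]dH. \tag{1}
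$$

This is normalizable by Schur's inequality $\sum_i|z_i|^2\le\frac12\mathrm{Tr}\,H^\dagger H$. The Gaussian ensemble is $t=1$. The corresponding weight in class A only rescales the diagonal of the Schur form, as in the models of Ref. [13], and gives GinUE eigenvalues up to scale for every $t$.

Below, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the Hilbert-Schmidt norm, and $\Delta(z)=\prod_{i<j}(z_j-z_i)$. A standard Gaussian has density $\pi^{-1}e^{-|x|^2}$ on $\mathbb C$. The letters $c,C$ denote positive absolute constants that may change from line to line.

### B. Joint density of eigenvalues

For an $N\times N$ matrix $G$ and $v\in\mathbb C^N$, define

$$
D(G,v)=\det(v,Gv,\dots,G^{N-1}v).
$$

Let $T$ be strictly lower triangular, and let its free elements and the elements of $v$ be independent standard Gaussians. Put

$$
R(z)=\mathbb E\,|D(\mathrm{diag}\,z+T,v)|^2 .
$$

**Lemma 1.** *At $t=1$, the doublets have the law of the eigenvalues of $G$ under the weight*

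$$
|D(G,v)|^2e^{-\|G\|^2-|v|^2}dG\,dv. \tag{2}
$$

*For every $t>0$, their joint density is proportional to $|\Delta(z)|^2R(z)e^{-t|z|^2}$, and $R$ is symmetric.*

The proof is in Appendix A. Thus $R$ is a multiple of the polynomial found in Ref. [9]. We need it in the above form, as an average of squares.

We also use the coefficients $a=a(z)$ defined by $\prod_i(x-z_i)=x^N+a_1x^{N-1}+\dots+a_N$. Let $J$ be the shift matrix, with $Je_k=e_{k+1}$ for $k<N$ and $Je_N=0$. Let $K_a=J-e_1a^{\mathsf T}$ be the companion matrix. With Lebesgue measure $dg$, define

$$
\Psi(a)=\int_{GL_N(\mathbb C)}e^{-\|gK_ag^{-1}\|^2-|ge_1|^2}\,|\det g|^{4-2N}dg. \tag{3}
$$

**Lemma 2.** *There is $k_N>0$ such that $\Psi(a(z))=k_NR(z)e^{-|z|^2}$ for almost every $z$. Moreover, $R(0)=\prod_{k=1}^Nk!$, and for all $a$ and $z$,*

$$
\Psi(a)\le\Psi(0)<\infty,\qquad R(z)\le R(0)e^{|z|^2}. \tag{4}
$$

The proof is in Appendix B.

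### C. Unfolding

We set

$$
\zeta_i=\sqrt\gamma\,z_i,\qquad \gamma=\max\{t/2,\;t-1\}.
$$

Let $\rho_{N,t}$ be the probability density of $\zeta$. We compare it with the GinUE density

$$
q(\zeta)=\frac{|\Delta(\zeta)|^2e^{-|\zeta|^2}}{\pi^NR(0)} .
$$

Suppose that $t\le2$, so that $\gamma\le1$. Since $D$ is homogeneous in its matrix argument,

$$
\rho_{N,t}\propto|\Delta(\zeta)|^2R_\gamma(\zeta)e^{-2|\zeta|^2},\qquad
R_\gamma(\zeta)=\mathbb E|D(\mathrm{diag}\,\zeta+\sqrt\gamma\,T,v)|^2 . \tag{5}
$$

Terms of different degree in $T$ are orthogonal, so $R_\gamma$ increases with $\gamma$. Also $D(\mathrm{diag}\,\zeta,v)=\Delta(\zeta)\prod_iv_i$. Together with Eq. (4), this gives $|\Delta|^2\le R_\gamma\le R(0)e^{|\zeta|^2}$. Hence $\rho_{N,t}$ is proportional to a function lying between $\pi^Nq^2$ and $q$.

Under $q$, the mean of $|\zeta|^2$ is $N(N+1)/2$. The ball $|\zeta|^2\le N(N+1)$ therefore has probability at least $1/2$. The Cauchy-Schwarz inequality on this ball yields

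$$
\frac{\rho_{N,t}}q\le\frac1{\pi^N\int q^2}\le\frac{4[N(N+1)]^N}{N!}\qquad(0<t\le2). \tag{6}
$$

For fixed $t>2$, Sec. V gives a stronger bound.

Under $q$, the empirical measure of the $\zeta_i/\sqrt N$ leaves any fixed weak neighborhood of the uniform law on the unit disk with probability exponentially small in $N^2$ [14]. The circular law therefore holds for every $t>0$, and uniformly for $0<t\le2$. In particular, the $\zeta_i$ have macroscopic density $1/\pi$.

## III. Level-spacing distributions

Define the nearest-neighbor spacings and their cumulative distribution by

$$
s_i=\min_{j\ne i}|\zeta_i-\zeta_j|,\qquad F_{N,t}(s)=\mathbb P(s_1\le s).
$$

Eigenvalues at the edge form a vanishing fraction, so the limits of $F_{N,t}$ are bulk distributions. By the circular law and disk packing, $1-F_{N,t}(s)\le4/s^2+o(1)$. Subsequential limits thus exist and are probability distributions. The GinUE limit at the same density is [15]

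$$
F_{\rm GinUE}(s)=1-\prod_{n\ge1}\Big(e^{-s^2}\sum_{k=0}^n\frac{s^{2k}}{k!}\Big)=\frac{s^4}2-\frac{s^6}6+O(s^8).
$$

### A. A continuum of distributions

**Theorem 1.** *There are absolute constants $c,C,N_0>0$ with the following property. For $N\ge N_0$ and $0<t\le2$, there is a number $A_{N,t}\in[c,C]$ such that*

$$
\Big|F_{N,t}(s)-A_{N,t}\Big(\frac t2s^4+\frac{1-t}3s^6\Big)\Big|\le Cs^8\qquad(0\le s\le\tfrac12). \tag{7}
$$

*For all $N,N'\ge N_0$ and $0<t,t'\le2$,*

$$
\sup_s|F_{N,t}(s)-F_{N',t'}(s)|\ge c\,|t-t'|^4. \tag{8}
$$

Every subsequential limit inherits Eq. (7), with some $A\in[c,C]$. This has three consequences.

- Distinct values of $t\in(0,2]$ have no limit in common.
- Normalizing the mean spacing instead of the density, as in Ref. [5], does not restore universality. The sign of $b_6$ is unchanged by rescaling, so every $t\ne1$ differs from the Gaussian case. The scale-invariant ratio $b_6^2/b_4^3=8(1-t)^2/(9At^3)$ is unbounded, so infinitely many shapes occur.
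- The repulsion is cubic for each fixed $t$. Taking $N\to\infty$ and then $t\to0$, along subsequences, gives $F(s)=As^6/3+O(s^8)$, which is quintic repulsion.

### B. Transition to the Ginibre distribution

**Theorem 2.** *Fix $t>2$. Then $\rho_{N,t}\le e^{o(N)}q$ as $N\to\infty$. For every $s\ge0$,*

$$
\frac1N\#\{i:s_i\le s\}\longrightarrow F_{\rm GinUE}(s)\quad\text{in probability}.
$$

The threshold cannot be lowered. By Theorem 1, the ratio $b_6/b_4$ exceeds the GinUE value $-1/3$ for every $t<2$.

## IV. Analysis for two close eigenvalues

### A. Small matrices

For $N=2$ and $u=z_1-z_2$, we have $R=2+|u|^2$. The distance $d=|u|$ has density proportional to

$$
d^3\,(1+d^2/2)\,e^{-td^2/2}. \tag{9}
$$

At $t=1$ this is the AII† formula of Ref. [5]. In class A the middle factor is absent, and $t$ can be scaled away. In class AII† that factor carries a length, set by the off-diagonal element of the Schur form. The potential changes the level spacing but leaves this length fixed.

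Small matrices generally give only qualitative information. The coefficient $1/2$ in the middle factor of Eq. (9), however, is exact at every size.

**Lemma 3.** *Put $z_{1,2}=m\pm u/2$ and fix $m,z_3,\dots,z_N$. Modulo terms divisible by $u^2$ or $\bar u^2$,*

$$
R(z)\equiv R|_{u=0}\,(1+|u|^2/2). \tag{10}
$$

In the Calogero description [9], this is the quasi-invariance condition of the Baker-Akhiezer function [16]. We give a direct proof.

*Proof.* Replace the upper-left $2\times2$ block of $\mathrm{diag}\,z+T$ by an arbitrary matrix $h=m+\vec h\cdot\vec\sigma$ with $\vec h\in\mathbb C^3$. Let $W(h)$ be the average of $|D|^2$ over $v$ and the remaining elements of $T$. This polynomial is invariant under unitary conjugation of $h$. Rotation invariants of the two real vectors $\mathrm{Re}\,\vec h$ and $\mathrm{Im}\,\vec h$ are generated by their scalar products. Hence $W$ is a polynomial in $\vec h\cdot\vec h$, its conjugate, and $|\vec h|^2$.

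For the triangular block, $\vec h\cdot\vec h=u^2/4$ and $2|\vec h|^2=|T_{21}|^2+|u|^2/2$. Therefore

$$
W\equiv w(|T_{21}|^2+|u|^2/2)
$$

for some polynomial $w$. When $h$ is scalar, the first two rows of the determinant $D$ are proportional, so $w(0)=0$. Since $|T_{21}|^2$ is exponentially distributed, integration by parts gives $\mathbb E\,w'(|T_{21}|^2)=\mathbb E\,w(|T_{21}|^2)$. Expanding in $|u|^2$ proves Eq. (10). ∎

### B. Bounds uniform in the matrix size

Assume $t\le2$ for the rest of this section. Put

$$
\Phi=\Delta(\zeta)\,D(\mathrm{diag}\,\zeta+\sqrt\gamma\,T,v),
$$

and give $(\zeta,T,v)$ the probability density proportional to $|\Phi|^2e^{-2|\zeta|^2-\|T\|^2-|v|^2}$. By Eq. (5), the marginal of $\zeta$ is $\rho_{N,t}$. Keeping $T$ and $v$ fixed, define the random entire function

$$
f(x)=e^{-2\bar\zeta_1x}\,\frac{\Phi(\zeta_1+x,\zeta_2,\dots,\zeta_N)}{\Phi(\zeta_1,\zeta_2,\dots,\zeta_N)} .
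$$

It satisfies $f(0)=1$ and vanishes at $x_j=\zeta_j-\zeta_1$ for $j\ge2$. Translating the integration variable $\zeta_1$ gives

$$
\mathbb E|f(x)|^2=e^{2|x|^2}. \tag{11}
$$

The next step is close to the isotropic averaging used for Coulomb gases in Ref. [17]. Let $\Sigma_r=\sum_y\log_+(r/|y|)$, summed over the zeros of $f$ with multiplicity. By Jensen's formula, $e^{2\Sigma_r}$ is at most the mean of $|f|^2$ on the circle $|x|=r$. Write $n(r)=\#\{j\ge2:|x_j|\le r\}$, so that $n(r)\log2\le\Sigma_{2r}$. We obtain

$$
\mathbb E\,e^{2\Sigma_r}\le e^{2r^2},\qquad \mathbb E\,\Sigma_r\le r^2,\qquad \mathbb E\,4^{n(r)}\le e^{8r^2}. \tag{12}
$$

All moments of $n(r)$ are thus bounded independently of $N$ and $t$.

### C. Proof of Theorem 1

*Pairs.* Put $\zeta_{1,2}=m\pm u/2$. The polynomial $\Phi$ is holomorphic in $u$ and divisible by $u$. Averaging over the phase of $u$ and integrating the other variables gives

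$$
\mathbb E\,n(s)=\int_0^{s^2}e^{-y}\sum_{k\ge0}\alpha_ky^{k+1}\,dy,\qquad\alpha_k\ge0 .
$$

The factor $\Delta/u$ is even in $u$. In the unfolded variables, the last factor of Eq. (10) is $1+|u|^2/t$. Hence $\alpha_0=t\alpha_1$. We define $A_{N,t}=\alpha_1$.

Since the coefficients are nonnegative and $\mathbb E\,n(1)\le C$, we have $\alpha_0,\alpha_1\le C$. For $s\le1$, the terms with $k\ge2$ contribute at most $e\,s^8\,\mathbb E\,n(1)$. Therefore, with an absolute constant in the error term,

$$
\mathbb E\,n(s)=A_{N,t}\Big(\frac t2s^4+\frac{1-t}3s^6\Big)+O(s^8). \tag{13}
$$

*Triples.* Let $m$ now be the mean of $\zeta_1,\zeta_2,\zeta_3$, and put $M=\sum_{i\le3}|\zeta_i-m|^2$. The relative coordinates range over $\mathbb C^2$, and $\Phi$ vanishes in them to order at least three. Homogeneous holomorphic polynomials of different degrees are orthogonal on spheres. The density of $M$ therefore has the form $e^{-2M}\sum_{k\ge3}\beta_kM^{k+1}$ with $\beta_k\ge0$. It follows that

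$$
\mathbb P(M\le\sigma)\le e^2\sigma^5\,\mathbb P(M\le1)\qquad(0\le\sigma\le1).
$$

If $|x_2|,|x_3|\le s$, then $M\le2s^2$. If $M\le1$, then $|x_2|,|x_3|\le2$. Summing over ordered pairs of neighbors gives, for $s\le1/2$,

$$
0\le\mathbb E\,n(s)-F_{N,t}(s)\le\mathbb E[n(s)(n(s)-1)]\le Cs^{10}\,\mathbb E\,n(2)^2\le Cs^{10}.
$$

Together with Eq. (13), this proves Eq. (7). Appendix C proves that $A_{N,t}\ge c$ for $N\ge N_0$.

*Separation.* Write $F_{N,t}-F_{N',t'}=d_4s^4+d_6s^6+O(s^8)$ and $\delta=|t-t'|$. Equation (7) gives

$$
2(1-t')d_4-3t'd_6=A_{N,t}(t-t'),
$$

so $|d_4|+|d_6|\ge c\delta$. Let $\sigma\le1/4$. At one of the two points $s^2=\sigma$ and $s^2=\sigma/2$, the difference has modulus at least

$$
c(|d_4|\sigma^2+|d_6|\sigma^3)-C\sigma^4\ge c\,\delta\sigma^3-C\sigma^4 .
$$

Choosing $\sigma$ to be a small absolute multiple of $\delta$ proves Eq. (8). ∎

## V. Ginibre statistics with exact transposition symmetry

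Fix $t>2$. By Lemmas 1 and 2, almost everywhere,

$$
\frac{\rho_{N,t}(\zeta)}{q(\zeta)}=\frac{\Psi(a)}{\mathbb E_q\Psi(a)}\le\frac{\Psi(0)}{\mathbb E_q\Psi(a)},\qquad a=a\Big(\frac\zeta{\sqrt{t-1}}\Big). \tag{14}
$$

It remains to bound $\Psi$ from below. For $\omega>1$, put

$$
S(a)=\sum_{k=1}^N\omega^{2k}|a_k|\sqrt{\frac{(N-k)!}{N!}} .
$$

**Lemma 4.** *Fix $\omega>1$. For all sufficiently large $N$ and all $a$ with $S(a)\le1$,*

$$
\Psi(a)\ge\Psi(0)\exp\big[-2\log^7N-CNS(a)\big].
$$

The proof is in Appendix D.

*Proof of Theorem 2.* Because $t>2$, we can choose $\omega>1$ with $\theta=\omega^2/\sqrt{t-1}<1$. Realize $\zeta$ under $q$ as the spectrum of a matrix $G$ with independent standard Gaussian elements. For the vector $a$ in Eq. (14),

$$
S(a)=\sum_{k=1}^N\theta^k|\tilde a_k|,\qquad\tilde a_k=a_k(\zeta)\sqrt{(N-k)!/N!}\,.
$$

Expansion in principal minors gives $\mathbb E|\tilde a_k|^2=1$. The tails of this sum are therefore small in mean, uniformly in $N$.

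Any finite family of the traces $N^{-k/2}\mathrm{Tr}\,G^k$ converges jointly to $\sqrt k\,\xi_k$, where the $\xi_k$ are independent standard Gaussians [18]. By Newton's identities, the $\tilde a_k$ converge jointly to the Taylor coefficients of $\exp(-\sum_k\xi_kx^k/\sqrt k)$. Hence $S(a)$ converges in distribution to a variable bounded by

$$
\exp\Big(\sum_k\theta^k|\xi_k|/\sqrt k\Big)-1 .
$$

For every $\eta\in(0,1)$, this bound is less than $\eta$ with positive probability. Thus $\liminf_N\mathbb P_q(S(a)<\eta)>0$, and Lemma 4 gives

$$
\liminf_{N\to\infty}\frac1N\log\frac{\mathbb E_q\Psi(a)}{\Psi(0)}\ge-C\eta .
$$

Letting $\eta\to0$ and using Eq. (14) proves $\rho_{N,t}\le e^{o(N)}q$.

We next use Theorem 3.5 of Pemantle and Peres [19]. It concerns a determinantal process with mean number of points $N$ and a functional $X$ that changes by at most one when a point is added or removed. It states that

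$$
\mathbb P(|X-\mathbb EX|\ge y)\le5\exp\Big[-\frac{y^2}{16(y+2N)}\Big].
$$

The GinUE is determinantal, and $X=\frac17\#\{i:s_i\le s\}$ is such a functional. Indeed, a new point affects only itself and the previously isolated points within distance $s$ of it. The latter are pairwise more than $s$ apart, so there are at most six of them.

Under $q$, the mean of $N^{-1}\#\{i:s_i\le s\}$ tends to $F_{\rm GinUE}(s)$, by the bulk convergence of the Ginibre kernel [3,15]. Any fixed deviation has probability exponentially small in $N$. This probability still tends to zero after multiplication by $e^{o(N)}$. ∎

## VI. Conclusion

Transposition symmetry and the circular law do not determine the spacing distribution in class AII†. A harmonic potential produces a continuum of distinct distributions for $0<t\le2$ and the GinUE distribution for $t>2$. The Gaussian ensemble is singled out within this family by $b_6=0$.

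Three questions remain. For $t\le2$ our bounds hold for all subsequential limits, but we have not shown that the limit is unique. At $t=2$ the ratio $b_6/b_4$ has its GinUE value, but we have not identified the full distribution. Finally, the two-by-two formula of Ref. [5] for class AI† also contains a length, so we expect a dependence on the potential there too. Our uniform bounds use an average of squared holomorphic polynomials and do not cover that class.

## Appendix A: Proof of Lemma 1

We apply the reduction of Van Loan [20] to a Gaussian matrix, in the manner of Refs. [21,22].

A self-dual matrix has the form

$$
H=\begin{pmatrix}M&Y\\Y'&M^{\mathsf T}\end{pmatrix}
$$

with antisymmetric $Y$ and $Y'$. At $t=1$ its free elements are independent standard Gaussians. Its law is invariant under conjugation by $USp(2N)$.

Separate the coordinates $1$ and $N+1$. Then $H$ is determined by four independent objects:

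- the scalar $M_{11}$;
- the remaining part $x\in\mathbb C^{2N-2}$ of its first column;
- the remaining part $y\in\mathbb C^{2N-2}$ of its first row;
- a Gaussian self-dual matrix $H'$ of size $2N-2$.

The group $USp(2N-2)$ is transitive on the unit sphere. A rotation depending only on $x$ therefore sends $x$ to $|x|e_2$, and it preserves the joint law of $y$ and $H'$.

Repeat this step inside $H'$. Later rotations preserve the columns already reduced. They act unitarily on the Gaussian rows already separated, and they are independent of those rows. At the end, $Y'=0$ and $M$ is upper Hessenberg with independent elements. The elements on and above its diagonal are standard Gaussians, and $M_{k+1,k}^2$ has the gamma law with shape $2(N-k)$. The doublets are the eigenvalues of $M$.

The same reduction of a GinUE matrix $G$, by unitaries fixing $e_1$, gives the same form with shapes $N-k$. In that form,

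$$
|D(G,e_1)|^2=\prod_{k=1}^{N-1}M_{k+1,k}^{2(N-k)} .
$$

Weighting by this factor doubles each shape. By unitary invariance and homogeneity in $v$, replacing $e_1$ by an independent Gaussian vector does not change the weighted law of the eigenvalues. This proves the first assertion.

For any ordering of the eigenvalues, the Schur decomposition $G=U(\mathrm{diag}\,z+T)U^\dagger$ has Jacobian proportional to $|\Delta(z)|^2$. Applying it to Eq. (2) gives the symmetric density $|\Delta|^2R\,e^{-|z|^2}$. The potential in Eq. (1) multiplies this by $e^{-(t-1)|z|^2}$. ∎

## Appendix B: Proof of Lemma 2

### 1. Density of the coefficients

The matrix $(e_1,K_ae_1,\dots,K_a^{N-1}e_1)$ is upper triangular with unit diagonal. Hence

$$
(g,a)\mapsto(G,v)=(gK_ag^{-1},ge_1)
$$

is a biholomorphism from $GL_N(\mathbb C)\times\mathbb C^N$ onto $\{D\ne0\}$, and $D(G,v)=\det g$.

Replacing $g$ by $g'g$ multiplies the holomorphic volume form of $(G,v)$ by $\det g'$, and that of $g$ by $(\det g')^N$. The complex Jacobian is therefore $j(a)(\det g)^{1-N}$. Here $j$ is a polynomial without zeros, so it is constant. Thus

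$$
|D|^2dG\,dv\propto|\det g|^{4-2N}dg\,da,
$$

and $\Psi$ is proportional to the density of $a$ under Eq. (2). The map $z\mapsto a$ has real Jacobian $|\Delta|^2$, which proves the first assertion. Fatou's lemma then gives

$$
\Psi(0)\le k_NR(0). \tag{B1}
$$

Since $D(T,v)=v_1^N\prod_{k<N}T_{k+1,k}^{N-k}$, we also have $R(0)=\prod_{k\le N}k!$.

It remains to show $\Psi(a)\le\Psi(0)$. The bound on $R$ then follows from Eq. (B1) and continuity.

### 2. The maximum is at the origin

We follow Berndtsson's proof of the complex Prékopa theorem [23]; versions with a compact symmetry group appear in Ref. [24].

The input is Hörmander's inequality [25]. Let $\phi$ be smooth and strictly plurisubharmonic on a pseudoconvex domain. Let $Y\in L^2(e^{-\phi})$ be smooth and orthogonal to all holomorphic functions in that space. Then

$$
\int|Y|^2e^{-\phi}\le\int|\bar\partial Y|_\phi^2\,e^{-\phi},
$$

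where the norm on the right is defined by the inverse complex Hessian of $\phi$. The domain $GL_N(\mathbb C)$ is pseudoconvex, being the complement of a hypersurface.

Fix $a$ and $\epsilon>0$, and put $a_\lambda=(\lambda^ka_k)_k$ for $\lambda\in\mathbb C$. Define

$$
\phi(\lambda,g)=\|gK_{a_\lambda}g^{-1}\|^2+|ge_1|^2+(2N-4)\log|\det g|+\epsilon(\|g\|^2+\|g^{-1}\|^2).
$$

This function is plurisubharmonic in $(\lambda,g)$, strictly so in $g$, and invariant under $g\mapsto Ug$ for unitary $U$. The last term makes all polynomials in $g$, $g^{-1}$ and their conjugates integrable, so we may differentiate under the integral.

Let $\ell(\lambda)=-\log\int e^{-\phi}dg$. Write $\langle\cdot\rangle$ for the normalized average with weight $e^{-\phi}$, and put $Y=\partial_\lambda\phi-\langle\partial_\lambda\phi\rangle$. Then

$$
\partial_\lambda\partial_{\bar\lambda}\ell=\langle\partial_\lambda\partial_{\bar\lambda}\phi\rangle-\langle|Y|^2\rangle .
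$$

Averaging a holomorphic function over $g\mapsto Ug$ gives a holomorphic function that is constant on $U(N)$, and hence constant everywhere. Since $Y$ is invariant and has mean zero, it is orthogonal to all square-integrable holomorphic functions. Hörmander's inequality gives

$$
\langle|Y|^2\rangle\le\langle|\bar\partial_g\partial_\lambda\phi|^2_\phi\rangle\le\langle\partial_\lambda\partial_{\bar\lambda}\phi\rangle .
$$

The second step is the nonnegativity of the Schur complement in the full complex Hessian of $\phi$. Thus $\ell$ is subharmonic.

For $|\mu|=1$ and $V=\mathrm{diag}(1,\mu,\dots,\mu^{N-1})$, we have $VK_{a_{\mu\lambda}}V^{-1}=\mu K_{a_\lambda}$. The substitution $g\mapsto gV$ shows that $\ell$ is radial. The mean-value inequality now gives $\ell(0)\le\ell(1)$. Letting $\epsilon\downarrow0$ by monotone convergence proves $\Psi(a)\le\Psi(0)$. ∎

## Appendix C: Lower bound on $A_{N,t}$

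If $A_{N,t}$ were very small, $f$ would nearly have a triple zero at every neighboring eigenvalue. We show that the eigenvalues are too dense for this. The idea is related to the incompressibility of Laughlin states [26].

Suppose that $A_{N,t}\to0$ along a sequence with $N\to\infty$ and $t=t_N\in(0,2]$. Equation (13) gives

$$
\limsup_N\mathbb E\,n(\epsilon)\le C\epsilon^8\qquad(0<\epsilon\le1). \tag{C1}
$$

Let $\Xi=\sum_{j\ge2}\delta_{x_j}$. By Eqs. (11) and (12) and Montel's theorem, the pairs $(f,\Xi)$ are tight for locally uniform and vague convergence. Pass to a subsequence and use Skorokhod's representation to obtain an almost sure limit $(f_\infty,\Xi_\infty)$. Then $f_\infty(0)=1$ and $\mathbb E|f_\infty(x)|^2\le e^{2|x|^2}$. The bound $\mathbb E\Sigma_r\le r^2$ therefore holds for $f_\infty$ as well. Fix $r=6$.

*The points of $\Xi_\infty$ in $|x|<r$ are distinct.* By exchangeability, the expected number of pairs $j\ne k$ with $|x_j|<r$ and $|x_j-x_k|<\epsilon$ is at most

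$$
\mathbb E[n(r)n(\epsilon)]\le[\mathbb E\,n(r)^4]^{1/2}\,\mathbb P(n(\epsilon)\ge1)^{1/2}.
$$

This tends to zero as $N\to\infty$ and then $\epsilon\to0$.

*Each of these points is a zero of order at least three.* Use $\zeta_1+x$ as a new integration variable, and then integrate $\zeta_1$ over the disk of radius $r$ about $\zeta_j$. This gives the identity

$$
\mathbb E\sum_{j:\,|x_j|<r}\int_{|x-x_j|<\epsilon}|f(x)|^2e^{-2|x|^2}d^2x=\pi r^2\,\mathbb E\,n(\epsilon).
$$

By Fatou's lemma and Eq. (C1), the left side evaluated for $(f_\infty,\Xi_\infty)$ is at most $C\epsilon^8$. A zero of order $k$ contributes an integral of order $\epsilon^{2k+2}$. Dividing by $\epsilon^8$ and applying Fatou's lemma as $\epsilon\to0$ shows that $k\ge3$ almost surely.

Now put $\Lambda=\sum_{j\ge2}\log_+(r/|x_j|)$. No $x_j$ approaches the origin, because $f_\infty(0)=1$. Hence $\Lambda$ converges almost surely, and it is uniformly integrable by Eq. (12). The two facts above imply

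$$
\lim_N\mathbb E\Lambda\le r^2/3=12. \tag{C2}
$$

*The circular law contradicts this bound.* Let $\nu(y)$ count the $\zeta_i$ within distance $r/2$ of $y$. Two disks of radius $r/2$ at distance $d<r$ overlap in the area

$$
r^2\int_{d/r}^1\sqrt{1-x^2}\,dx\le\frac{r^2}2\log\frac rd ,
$$

where we used $x\sqrt{1-x^2}\le1/2$. Consequently,

$$
\frac1N\,\mathbb E\int\nu^2\le\frac{\pi r^2}4+\frac{r^2}2\,\mathbb E\Lambda .
$$

By the circular law, which is uniform in $t\le2$, all but $o(N)$ points lie in $|\zeta|\le\sqrt N$ with probability tending to one. The Cauchy-Schwarz inequality on the disk of radius $\sqrt N+r$ shows that the left side is at least $\pi r^4/16-o(1)$. Hence

$$
\liminf_N\mathbb E\Lambda\ge\pi r^2/8-\pi/2=4\pi>12,
$$

which contradicts Eq. (C2). ∎

## Appendix D: Proof of Lemma 4

### 1. The integral at $a=0$

Write $g=UL$ with $U$ unitary and $L$ lower triangular. Up to a constant, the Haar measure $|\det g|^{-2N}dg$ is the image of $dU\,d_RL$, where $d_RL$ is right Haar measure on the triangular group.

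Put $T=LJL^{-1}$ and $v=Le_1$. This is a change of variables onto the pairs with $T$ strictly lower triangular and $D(T,v)\ne0$. Its inverse is $L=(v,Tv,\dots,T^{N-1}v)$.

Multiply $L$ on the left by a lower triangular matrix with diagonal $(l_i)$. Then $d_RL$ acquires the factor $\prod_{i>j}|l_i/l_j|^2$, and $dT\,dv$ acquires the same factor times $\prod_i|l_i|^2$. Hence $dT\,dv\propto|\det L|^2d_RL$. The integrand of $\Psi(0)$ thus defines a probability law $\mathbb P_0$ proportional to

$$
|\det L|^2e^{-\|T\|^2-|v|^2}dT\,dv .
$$

Collect the variables in the lower triangular matrix $B=(v,Te_1,\dots,Te_{N-1})$. Since $\det L=\prod_iB_{ii}^{N-i+1}$, its elements are independent under $\mathbb P_0$. Those below the diagonal are standard Gaussians, and $|B_{ii}|^2$ has the gamma law with shape $N-i+2$.

Let $\kappa_k$ be the $k$th row of $L^{-1}$, and put $\kappa=\sum_ka_k\kappa_k$. Then $LK_aL^{-1}=T-v\kappa$. Both $|v|$ and the operator norm of $T$ are at most $\|B\|_{\rm op}$, so

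$$
\frac{\Psi(a)}{\Psi(0)}=\mathbb E_0\,e^{\|T\|^2-\|T-v\kappa\|^2}\ge\mathbb E_0\exp\big[-\|B\|_{\rm op}^2(2|\kappa|+|\kappa|^2)\big]. \tag{D1}
$$

### 2. An event of subexponential cost

Let $\mathcal E$ be the intersection of the following two events.

(i) The part of $B$ below the diagonal has elements of modulus at most $\log N$ and operator norm at most $C_0\sqrt N$.

(ii) For every $i$,

$$
\frac{\sqrt{N-i+1}}\omega+\frac{\log N}{\omega-1}\le|B_{ii}|\le2\sqrt N .
$$

For a large absolute constant $C_0$, event (i) has probability tending to one, by Gaussian tails and a net argument.

For (ii), put $m=N-i+1$ and take $N$ large. If $m\ge\log^3N$, the lower threshold is at most $\sqrt{m/\omega}$. The failure probability is then exponentially small in $m$, so all these conditions hold together with probability tending to one. If $m<\log^3N$, the threshold is at most $\log^2N$, and the condition has probability at least $\frac12e^{-\log^4N}$. By independence,

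$$
\mathbb P_0(\mathcal E)\ge e^{-2\log^7N}. \tag{D2}
$$

On $\mathcal E$ we have $\|B\|_{\rm op}^2\le CN$.

### 3. The rows of $L^{-1}$

For row vectors, define $\|x\|_\omega=\sum_j\omega^j|x_j|$. Suppose that $x$ is supported on the first $k$ coordinates. On $\mathcal E$,

$$
\|xB\|_\omega\ge\sum_{i\le k}\omega^i|x_i|\Big(|B_{ii}|-\sum_{j<i}\omega^{j-i}|B_{ij}|\Big)\ge\frac{\sqrt{N-k+1}}\omega\,\|x\|_\omega .
$$

The row $\kappa_k$ has this support. Moreover, $\kappa_kv=\delta_{k1}$ and $\kappa_kT=\kappa_{k-1}$, with $\kappa_0=0$. Thus $\|\kappa_1B\|_\omega=\omega$, and $\|\kappa_kB\|_\omega=\omega\|\kappa_{k-1}\|_\omega$ for $k\ge2$. Induction gives

$$
|\kappa_k|\le\|\kappa_k\|_\omega\le\omega^{2k}\sqrt{(N-k)!/N!}\,.
$$

Hence $|\kappa|\le S(a)\le1$ on $\mathcal E$. Restricting Eq. (D1) to $\mathcal E$ and using Eq. (D2) proves the lemma. ∎
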